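# Learning While Influencing Interests Can Produce Any Dynamics at Any Timescales

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A recommendation system (RS) that learns from a user also changes that user. Meshram, Manjunath and Karamchandani [1] modeled this loop by coupling a stochastic gradient learner to interests that grow or fade with exposure. They asked where the loop settles, and how this depends on the rates at which the two sides adapt. We show that the model places essentially no restriction on either answer.**

**First, given any flow on the strategies, we construct one instance in which the learner follows that flow, to any prescribed accuracy, under all admissible step sizes. This can be done with every non-constant response to exposure. With boredom alone it can be done even when all websites pay equally, and the interests then follow the flow too. Next, we show that the flow can instead be any prescribed Lipschitz function of the ratio of the two rates. Thus there are users for whom no tuning of a small learning rate gives a steady state, and users whose long-run interests are set by that tuning.**

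## I. Introduction

An RS is usually designed as if the interests that it is learning were fixed. When they respond to what is shown, the RS chases a target that it is itself moving. One hopes that the pair still reaches a steady state, at least if the step sizes vanish, the timescales are separated, and the response to exposure is simple.

We examine this hope in the model of [1]. The user searches for a topic, and the RS suggests websites until the topic appears. Interest in each topic then decreases (type-A) or increases (type-B) with the number of times that it was seen. An argument for almost sure convergence, for each ordering of the timescales, is sketched in [1, Appendix G]. It relies on a limiting o.d.e. that is not identified there.

We show that, up to an arbitrarily small error, every o.d.e. occurs. It can be made the same for all step sizes (Theorem 1), or made to depend on their ratio in any Lipschitz way (Theorem 2). Both theorems hold for a purely type-B user with any given influence factor, and for a purely type-A user with any given rewards. In particular, the convergence claimed in [1] is false in general, in each of its three regimes.

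The difficulty is that the model seems to leave little room for design. A topic responds only to its own exposure count, and it pulls the strategy only towards the websites that cover it. The coupling that we exploit is the *length of the session*. A search for one topic determines how long the user is exposed to all the others, and this channel can carry any continuous function of the strategy.

Section II describes the model and shows which gradients a user can present to the RS. Section III analyzes the learning algorithm for all step sizes at once. Section IV treats the relative timescales. The lemmas are proved in the Appendix.

### A. Literature Survey

The session model goes back to [2], and the two timescale method is described in [3]. Recent o.d.e. analyses of recommendation loops identify the equilibria of a two-class model [4], or prove that a compact attractor exists [5]. They do not determine which dynamics can occur.

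In performative prediction, retraining and stochastic gradient methods converge when the response is weak compared with the curvature of the loss [6], [7]. Without this condition, no-regret learners still give a stable *mixture* of iterates [8], which says little about the trajectory. Chaos is known when the learning rate or the influence is large [9]. Computing a stable point is PPAD-hard just above the contraction threshold [10]. From [10] we take the idea of encoding a vector field in a response map close to the identity. There the response map is chosen freely, whereas here it must be generated by exposure counts.

Universality theorems go back to Smale [11]. The closest to ours is that of Andrade, Frongillo and Piliouras [12], who approximately embed any flow in deterministic replicator dynamics, on a subset of a larger simplex. Theorem 1 concerns the noisy iteration itself, in the coordinates of the strategy, from every initial state and for all step sizes. Examples in which the ordering of two timescales selects between two solutions appear in [13], [14]. Theorem 2 realizes an arbitrary dependence on the ratio.

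Our proofs also borrow the Fourier argument for density from [15], the pathwise removal of noise from [16], and Kolmogorov's absolute probability sequences, as used in [17].

## II. Model, Notation, and the Inverse Problem

A strategy is a point of $\mathcal D=\{x:\sum_m x_m=1,\ x_m\ge\epsilon\}$. An interest profile is a point $\theta$ of the simplex $\Delta$ over finitely many topics. In a session the user draws a topic $n$ from $\theta$. In each trial the RS draws a website $m$ from $x$, and this website shows each topic $k$ independently with probability $p_{m,k}$. The session ends when $n$ is shown. Its length $T$ is therefore geometric with parameter $\rho_n=\sum_m x_mp_{m,n}>0$.

The RS earns $r_m$ from the last website and pays $T^\kappa$, where $\kappa\ge1$. Let $\varphi(\rho)$ be the mean of $T^\kappa$ at parameter $\rho$. The net revenue is

$$F(x,\theta)=\sum_n\theta_nf_n(x),\qquad f_n(x)=\frac{\sum_m r_mx_mp_{m,n}}{\rho_n}-\varphi(\rho_n).$$

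Let $\chi_n(s)$ be the number of trials of session $s$ that show topic $n$. The two sides adapt according to

$$x(s+1)=\Pi_{\mathcal D}[x(s)+a(s)G(s)],\tag{1}$$

$$\theta(s+1)=(1-b(s))\theta(s)+b(s)w(s),\qquad w_n=\frac{v_n}{\sum_kv_k},\quad v_n=\xi_n\,g_n(\chi_n).\tag{2}$$

Here $\Pi$ is Euclidean projection and $G(s)$ is the gradient estimate of [1]. We use only that, given the past, $G(s)$ has mean $\nabla F(x(s),\theta(s))$ and a bounded second moment [1, Lemmas 3 and 4]. The numbers $\xi_n>0$ are the intrinsic interests, and only their ratios matter.

A *response curve* is a bounded function $g:\{0,1,\dots\}\to[0,\infty)$ with $g(1)>0$. Type-A is $g(j)=\beta^{-j}$ and type-B is $g(j)=1-\beta^{-j}$, with $\beta>1$. A topic with a constant curve is *rigid*.

Let row $n$ of $Q(x)$ be the mean of $w$ in a session for topic $n$. Then $Q(x)$ is a stochastic matrix, continuous in $x$, and $w(s)$ has conditional mean $\theta(s)Q(x(s))$.

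A *schedule* is a pair of sequences $a(s),b(s)\in(0,1]$ such that, almost surely, $\sum a=\sum b=\infty$ and $\sum(a^2+b^2)<\infty$. The steps may depend on the history before session $s$, and their ratio need not converge. We write

$$\Sigma_{a,b}=\mathbb E\sum_s\big(a(s)^2+b(s)^2\big).$$

Fix $M\ge2$, $\kappa\ge1$ and $0<\epsilon<1/(M+1)$. All our results hold in each of two families of instances.

1) *Family I (prescribed curves).* We are given any non-constant curve $g$. We are also given a curve $g_0$ that is positive for $j\ge1$ and has a positive limit. Every topic has curve $g$ or $g_0$. Websites $1,\dots,M$ pay a common reward $\bar r$ of our choice, and one more website, numbered $0$, pays nothing. For example, $g=g_0$ may be type-B with any $\beta$, or $g_0$ may be constant.

2) *Family II (prescribed rewards).* We are given any rewards for websites $1,\dots,M$. Every topic is type-A, with a factor $\beta_n$ of our choice.

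Let $E$ be the space of vectors that sum to zero and are supported on $\{1,\dots,M\}$. A subscript $E$ denotes orthogonal projection on $E$. We describe a strategy by $y=x_E$, so that $|y|\le1$. Let $\mathcal D^\circ=\{x\in\mathcal D:x_0=\epsilon\}$ in Family I, and $\mathcal D^\circ=\mathcal D$ in Family II. The map $x\mapsto y$ translates $\mathcal D^\circ$ onto a simplex $Y\subset E$. An initial state is *settled* if $x(1)\in\mathcal D^\circ$ and $\theta(1)=\theta(1)Q(x(1))$.

We now pose an inverse problem. Let $E=E_1\oplus E_2$ be an orthogonal splitting, and let $H$ multiply $E_1$ by $1$ and $E_2$ by $2$. Let $K=K_1\times K_2\subset\operatorname{int}Y$ be compact and convex, with $K_i\subset E_i$. Let $h:E\to K$ be continuous. We seek a user who, after exposure to $y$, pulls the RS towards $h(y)$.

*Definition 1:* An instance *implements* $(H,h)$ with accuracy $\eta$ if there is a nonempty compact convex set $\Theta\subset\Delta$ such that the following hold for all $x,x'\in\mathcal D^\circ$, with coordinates $y,y'$.

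- (C1) For all $\theta\in\Delta$, $\operatorname{dist}_1\big(\tfrac12(\theta+\theta Q(x)),\Theta\big)\le\tfrac34\operatorname{dist}_1(\theta,\Theta)$, where $\operatorname{dist}_1$ is the $\ell^1$ distance.
- (C2) For all $\theta\in\Theta$, $|\nabla_EF(x',\theta Q(x))-H(h(y)-y')|<\eta$.
- (C3) In Family I, $\partial F/\partial x_0$ is less than the average of the $M+1$ partial derivatives, everywhere on $\mathcal D\times\Delta$. In Family II, a fixed linear map $L$ with $|L\,\cdot|\le2\|\cdot\|_1$ satisfies $|L(\theta Q(x))-h(y)|<\eta$ for all $\theta\in\Theta$.

*Lemma 1:* In each family, every $(H,h)$ can be implemented with every accuracy $\eta>0$.

*Proof:* See Appendices A, B and C. ■

## III. The Learning Algorithm Under All Schedules

On such an instance, the many coordinates of $\theta(s)$ reduce to a single point $u(s)\in K$.

*Lemma 2:* Let an instance implement $(H,h)$ with accuracy $\eta$, and let the closed $6\eta$-neighborhood of $K$ lie in $Y$. For every schedule and initial state, there are almost surely an index $s_1$ and sequences $\tilde y(s)\in E$, $u(s)\in K$ such that, for $s\ge s_1$,

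$$\begin{aligned}\tilde y(s+1)&=\tilde y(s)+a(s)\big[H(u(s)-\tilde y(s))+e(s)\big],\qquad |e(s)|\le3\eta,\\ u(s+1)&=u(s)+b(s)\big[h(y(s))-u(s)\big].\end{aligned}\tag{3}$$

For these $s$ we also have $a(s),b(s)\le\frac14$, $|\tilde y(s)-y(s)|\le\eta$ and $\operatorname{dist}(y(s),K)\le5\eta$. Further, $x_0(s)\le\epsilon+\eta$ in Family I, and $|L\theta(s)-u(s)|\le2\eta$ in Family II.

If the initial state is settled and $y(1)\in K$, then with probability at least $1-C\Sigma_{a,b}$ we may take $s_1=1$, $\tilde y(1)=y(1)$ and $u(1)=h(y(1))$. The constant $C$ does not depend on the schedule.

*Proof:* See Appendix D. ■

If $h$ is close to the identity, then $\tilde y$ and $u$ stay together and drift slowly. The next lemma shows that the schedule changes only the speed of this drift.

*Lemma 3:* Each realization of a schedule determines a nondecreasing sequence $\tau_0(s)\to\infty$, with increments at most $b(s)$, that has the following property. Let $V$ be a Lipschitz field on a Euclidean space, with $|V|\le2$ and flow $\Phi$. Suppose that for $s\ge s_1$ we have $a(s)+b(s)\le1$ and

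$$\begin{aligned}\tilde y(s+1)&=\tilde y(s)+a(s)[u(s)-\tilde y(s)+e(s)],\\ u(s+1)&=u(s)+b(s)[\tilde y(s)+\alpha V(\tilde y(s))-u(s)+e'(s)],\end{aligned}$$

where $|e|,|e'|\le C_0\alpha^2$ and $0<\alpha\le\min(1,1/C_0)$. Then $|u(s)-\tilde y(s)|\le4\alpha$ for all large $s$, and for all $s\ge s_1$ if it holds at $s_1$. For such $s$, with $\tau=\alpha\tau_0$,

$$|\tilde y(t)-\Phi_{\tau(t)-\tau(s)}(\tilde y(s))|\le C_1\alpha\quad\text{whenever } t\ge s,\ \tau(t)-\tau(s)\le S.$$

The constant $C_1$ depends only on $C_0$, $S$ and the Lipschitz constant of $V$.

*Proof:* See Appendix E. ■

Let $K\subset\operatorname{int}Y$ be compact and convex. Call a Lipschitz field $V:K\to E$ *inward* if $y+V(y)\in K$ for all $y\in K$. Its flow $\Phi$ then preserves $K$. Any smooth field on a bounded region of $\mathbb R^{M-1}$ takes this form after a cutoff and a rescaling of space and time.

Fix a tolerance $\delta>0$ and a horizon $S>0$. A *clock* is a nondecreasing sequence $\tau(s)\to\infty$ with increments at most $b(s)$. We say that the process *follows $V$ at session $s$* if

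$$\big|y(t)-\Phi_{\tau(t)-\tau(s)}(\Pi_Ky(s))\big|\le\delta\quad\text{whenever } t\ge s,\ \tau(t)-\tau(s)\le S,$$

and, in addition, $x_0(s)\le\epsilon+\delta$ in Family I, or $|L\theta(s)-y(s)|\le\delta$ in Family II. The last condition says that the interests follow the flow as well. Since $L$ has norm at most $2$, their motion is at least comparable to that of the strategy.

*Theorem 1:* Let $V$ be an inward field and let $\delta,S>0$. In each family there are an instance and a constant $C$ such that every schedule has a clock for which the following hold.

1) From any initial state, almost surely, the process follows $V$ at all sufficiently late sessions.
2) From any settled state with $y(1)\in K$, with probability at least $1-C\Sigma_{a,b}$, it follows $V$ at every session.

*Proof:* Take $H=I$ and $h(y)=\Pi_Ky+\alpha V(\Pi_Ky)$, which lies in $K$ for $\alpha\le1$. Use Lemma 1 with $\eta=\alpha^2$. By Lemma 2,

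$$h(y(s))=\tilde y(s)+\alpha V(\Pi_K\tilde y(s))+O(\alpha^2),$$

with a constant that depends only on $V$. Hence (3) satisfies the hypothesis of Lemma 3 for the field $V\circ\Pi_K$. In case 2, also $|u(1)-\tilde y(1)|\le2\alpha$. The points $y(s)$, $\tilde y(s)$ and $\Pi_Ky(s)$ differ by $O(\alpha^2)$. In Family II, $|L\theta(s)-y(s)|\le4\alpha+3\eta$. All the errors are thus $O(\alpha)$, with constants that depend only on $V$ and $S$. Choose $\alpha$ small. ■

*Remark 1:* Take $g_0$ constant in Family I. If $g$ were also constant, $\theta(s)$ would converge to a fixed profile whatever the RS did. So a response curve permits arbitrary dynamics if and only if it is non-constant. In Appendix B, the topics with curve $g$ carry an arbitrarily small share of the intrinsic interest.

*Remark 2:* In Family II, the first statement survives if the RS knows $\theta(s)$ and plays an exact maximizer of $F(\cdot,\theta(s))$. Steps 2 and 3 of Appendix D do not use (1), and they give $|\nabla_EF-(u-y)|\le2\eta$. Optimality in the direction $u-y$ then gives $|u-y|\le2\eta$. The recursion for $u$ becomes an Euler scheme for $V$, with steps $\alpha b(s)$ and an error $O(\alpha)$ in the field.

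### A. Example: No Steady State

*Corollary 1:* Let $M\ge3$, let $\Gamma\subset\operatorname{int}Y$ be a smooth simple closed curve, and let $\delta>0$. In each family there are an instance, an initial state and a constant $C$ with the following property. Under every schedule, with probability at least $1-C\Sigma_{a,b}$, the set of limit points of $y(s)$ is within Hausdorff distance $\delta$ of $\Gamma$. In Family II the same holds for $L\theta(s)$.

*Proof:* Choose $K$ with $\Gamma$ in its interior, and an inward field for which $\Gamma$ is an exponentially attracting periodic orbit. Take $S-1$ larger than the period, and so large that flowing for at least this long halves small distances to $\Gamma$. Start settled on $\Gamma$ and apply Theorem 1 with tolerance $\delta'$.

Cut the sessions into consecutive windows whose clock lengths lie in $[S-1,S]$. By induction, each window starts within $2\delta'$ of $\Gamma$. Each window therefore stays within $O(\delta')$ of an orbit that covers $\Gamma$. The increments of the clock tend to zero, so the claim follows for small $\delta'$. ■

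Take any deterministic schedule and multiply both steps by a small common constant. This preserves their ratio and makes convergence as unlikely as we please. It happens already with three equally paying websites, for which $F(\cdot,\theta)$ is concave by [1, Lemma 1].

## IV. On the Effect of the Relative Timescales

Suppose now that $b(s)/(a(s)+b(s))\to\gamma\in[0,1]$. The regimes of [1] are $\gamma=0$ (slow user), $\gamma=\frac12$ (equal rates) and $\gamma=1$ (slow RS). At the price of four more websites, we can prescribe the dynamics separately for every $\gamma$.

*Theorem 2:* Let $M\ge6$, and let $K$ lie in a subspace $E'\subset E$ of codimension four. Let $V:K\times[0,1]\to E'$ be Lipschitz, with each $V(\cdot,\gamma)$ inward, and let $\delta,S>0$. In each family there are an instance, an initial state and a constant $C$ with the following property. For every $\gamma$ and every schedule with limit $\gamma$, there is a clock such that, with probability at least $1-C\Sigma_{a,b}$, the process follows $V(\cdot,\gamma)$ at all sufficiently late sessions.

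*Proof:* We let the RS chase a small rotating target at two different speeds. The distance between the two pursuers measures $\gamma$.

Write $E=E'\oplus\mathbb C\oplus\mathbb C$ and $y=(\hat y,z_1,z_2)$. Let $H$ double $z_2$ and fix the other components. Let $\mathbb D$ be the closed disc of radius $2\varrho$, where $\varrho$ is so small that $\tilde K=K\times\mathbb D\times\mathbb D\subset\operatorname{int}Y$. The field

$$W(z)=iz+(1-|z|/\varrho)z$$

is inward on $\mathbb D$, because $t^2((2-t)^2+1)\le4$ for $t\in[0,2]$. On $\tilde K$ define

$$h(y)=\big(\hat y+\alpha V(\hat y,\hat\gamma),\ z_1+\alpha W(z_1),\ z_1+\alpha W(z_1)\big),\qquad\hat\gamma=\min\Big\{1,\frac{2|z_2-z_1|}{\alpha\varrho}\Big\},$$

and extend $h$ by projecting on $\tilde K$. Its Lipschitz constant is bounded independently of $\alpha$.

Implement $(H,h)$ with $\eta=\alpha^2$, and start settled with $\hat y\in K$ and $z_1=z_2=\varrho$. We work on the event of Lemma 2 on which $s_1=1$. From now on $\hat y,z_1,z_2$ denote the components of $\tilde y(s)$. The last two components of $u(s)$ are equal, and we call them $u_1$. Constants below may depend on $\varrho$, but not on $\alpha$ or the schedule.

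Lemma 3 applies to $(z_1,u_1)$ from the first session. Near the circle $|z|=\varrho$, flowing along $W$ for one time unit or more at least halves the distance to the circle. Induction over windows of clock length in $[1,2]$ gives $|z_1|=\varrho+O(\alpha)$ at all sessions. Hence $|W(z_1)|=\varrho+O(\alpha)$. Also, $z_1$ moves by $O(\alpha a(s))$ in session $s$.

Put $D_1=u_1-z_1-\alpha\gamma W(z_1)$ and $D_2=z_2-z_1-\frac12\alpha\gamma W(z_1)$. From (3),

$$\begin{aligned}D_1(s+1)&=(1-a-b)D_1(s)+\alpha\big(b-\gamma(a+b)\big)W(z_1)+(a+b)\,O(\alpha^2),\\ D_2(s+1)&=(1-2a)D_2(s)+aD_1(s)+a\,O(\alpha^2).\end{aligned}$$

Since $b-\gamma(a+b)=o(a+b)$, eventually $D_1=O(\alpha^2)$. Since $\sum a=\infty$, eventually $D_2=O(\alpha^2)$ too. Therefore $\hat\gamma=\gamma+O(\alpha)$ at all late sessions.

Lemma 3 now applies to the component $\hat y$, with the field $V(\Pi_K\,\cdot,\gamma)$, and we conclude as in Theorem 1. The other two components add an error of at most $10\varrho$. Choose $\varrho<\delta/20$, and then $\alpha$ small. ■

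### A. Example: Steering by the Learning Rate

*Corollary 2:* Let $K$ be as in Theorem 2, let $\Gamma:[0,1]\to K$ be any Lipschitz curve, and let $\delta>0$. In each family there are an instance, an initial state and a constant $C$ such that, under every schedule with limit $\gamma$,

$$\Pr\Big(\limsup_{s\to\infty}|y(s)-\Gamma(\gamma)|\le\delta\Big)\ge1-C\Sigma_{a,b}.$$

In Family II the same holds for $L\theta(s)$.

*Proof:* Apply Theorem 2 to $V(y,\gamma)=\Gamma(\gamma)-y$, with tolerance $\delta/3$. Every late session ends a window of clock length in $[S-1,S]$. So its distance from $\Gamma(\gamma)$ is at most $\delta/3+2e^{1-S}$. Take $S$ large. ■

The exact equilibria of the mean dynamics do not depend on $\gamma$, so no analysis of their location could detect this effect. It is sustained by an oscillation of arbitrarily small amplitude.

## V. Summary and Discussion

We have shown that an RS that is unaware of its influence can generate any dynamics, with any dependence on the relative timescales. Vanishing step sizes, separated timescales, a concave objective and monotone responses to exposure do not together guarantee a steady state. A convergence theorem has to restrict the catalog or the overall strength of the feedback, as the conditions of [6], [7] do.

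These are statements about what the model permits, and not about typical instances. The constructions use many finely tuned topics, and we have not bounded their number or the constant $C$. In Family I the reward is large and the profile moves very little. In Family II one influence factor is large. The corollaries hold with high probability for small steps, from a specified initial state. Making them almost sure from every state would need a proof that the noise escapes the repelling points of the prescribed fields, which we do not give.

## Appendix

A topic has *shape* $(c,q)$, where $q\in E$, if every website $m$ shows it with probability $c(1+q_m)$. For such a topic, $\rho=c(1+q\cdot y)$. Let $d_1,\dots,d_{M-1}$ be an orthonormal eigenbasis of $H$, with eigenvalues $H_i$.

### A. A Preliminary Result on Session Lengths

Let $g,g_0$ be as in Family I, and put $B_c(l)=\mathbb E\,g(\mathrm{Bin}(l,c))$. We show that exposure counts can extract any function of the success rate of a search.

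*Lemma 4:* Let $I\subset(0,\infty)$ be a compact interval, let $f:I\to E$ be continuous, and let $\omega>0$. For all small $\nu>0$ there is a finite sum $A(l)=\sum_ke_kB_{c_k}(l)$, with $c_k\in(0,1)$ and $e_k\in E$, such that $A(1)=0$ and

$$\big|\mathbb E[A(T)/g_0(T)]-f(\lambda)\big|<\omega$$

whenever $\lambda\in I$ and $T$ is geometric with parameter $\nu\lambda$.

*Proof:* Let

$$\Psi(t)=\sum_{j\ge0}g(j)\frac{t^j}{(1+t)^{j+1}},$$

the mean of $g$ at a geometric variable on $\{0,1,\dots\}$ with mean $t$. We claim that the functions $\lambda\mapsto\Psi(c/\lambda)-\Psi(c'/\lambda)$, with $c,c'>0$, span a dense subspace of $C(I)$.

Suppose that a signed measure $\pi$ annihilates them. Letting $c'\to0$ gives $\int(\Psi(c/\lambda)-g(0))\,d\pi(\lambda)=0$ for all $c$. Put $\tilde\Psi(t)=e^{-t/2}(\Psi(e^t)-g(0))$. This function is integrable, because $|\Psi(t)-g(0)|\le\|g\|_\infty t/(1+t)$. It is not identically zero, because $(1+t)(\Psi(t)-g(0))$ is a power series in $t/(1+t)$ with coefficients $g(j)-g(0)$.

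Let $\tilde\pi$ be the image of $\lambda^{-1/2}d\pi$ under $\log$. The identity above says that $\tilde\Psi*\tilde\pi=0$. The Fourier transform of $\tilde\Psi$ is nonzero on some interval, so that of $\tilde\pi$ vanishes there. The latter is entire, since $\tilde\pi$ has compact support. Hence $\pi=0$, and the claim follows from the Hahn–Banach theorem.

Let $g_\infty$ be the limit of $g_0$. By the claim, there are $\bar c_k>0$ and $e_k\in E$ with $\sum e_k=0$ such that $g_\infty^{-1}\sum e_k\Psi(\bar c_k/\lambda)$ is within $\omega/2$ of $f$. Put $c_k=\nu\bar c_k$. Then $\sum e_kB_{c_k}(1)=O(\nu)$. One more term, with $c=\frac12$ and a coefficient $O(\nu)$, makes $A(1)=0$.

The variable $\mathrm{Bin}(T-1,c_k)$ is geometric with mean $\bar c_k(1-\nu\lambda)/\lambda$, and the last trial changes the count with probability $c_k$. Thus $\mathbb EB_{c_k}(T)\to\Psi(\bar c_k/\lambda)$ as $\nu\to0$. Also, $1/g_0(T)$ is bounded and tends to $1/g_\infty$ in probability. Both limits are uniform on $I$. ■

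### B. Proof of Lemma 1 for Family I

Rescaling the $\xi_n$, we may assume that $g_0(1)=1$. Put

$$\bar g=\frac{1+g_0(0)}2,\qquad\gamma_0=\frac{1-g_0(0)}{4\bar g},\qquad\omega=\frac\eta5.$$

*1) The target.* Every polynomial is a linear combination of powers of linear forms. So there are $\ell_n\in E$ with $|\ell_n|\le1$, and continuous $h_n:[-1,1]\to E$, such that

$$\Big|\sum_{n=1}^Jh_n(\ell_n\cdot y)-H(h(y)-\gamma_0y)\Big|<\omega\quad\text{on }Y.$$

Choose $\vartheta\in(0,\frac13)$ with $2\vartheta\sum\|h_n\|_\infty<\omega$, and put $\lambda_n(y)=n+\vartheta\ell_n\cdot y$. The intervals $[n-\vartheta,n+\vartheta]$ are disjoint, so one continuous $f$ on $[\frac12,J+1]$ satisfies $f(\lambda_n(y))=h_n(\ell_n\cdot y)$ for all $n$. Fix $\nu<(1-\epsilon)/(J+1)$ and $A$ as in Lemma 4, with accuracy $\omega/J$.

*2) The topics.* Three parameters remain. We choose $\mu$ small, then $\sigma$ small, then $\bar r$ large. The constants in $O(\mu)$ do not depend on $\sigma$ or $\bar r$. The *core* topics have curve $g_0$ and are as follows.

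- The *anchor* has shape $(1,0)$ and $\xi=1$. Its sessions have length one.
- *Sensor* $n\le J$ has $p_{0,n}=0$ and $p_{m,n}=\nu(n/(1-\epsilon)+\vartheta\ell_{n,m})$ for $m\ge1$. Thus $\rho_n=\nu\lambda_n(y)$ on $\mathcal D^\circ$. Its mean response to one trial is $m_n(y)=g_0(0)(1-\rho_n)+\rho_n$, and $|m_n(y)/m_n(0)-1|\le\vartheta$. We set $\xi_n=\mu/m_n(0)$.

The *light* topics have $\xi=\iota/(\bar r\epsilon)$ and are as follows.

- For each term of $A$, an *actuator* has curve $g$, shape $(c_k,\sigma e_k)$ and $\iota=1/(\sigma\mu)$.
- For each $i$ and each sign, a *damper* has curve $g_0$, shape $(\frac12,\pm\sigma d_i)$ and $\iota=H_i/(4\bar g\sigma^2)$.

A sensor has $f_n=\bar r-\varphi(\rho_n)$. A topic of shape $(c,q)$ has

$$f_n=\bar r\Big(1-\frac{x_0}{1+q\cdot y}\Big)-\varphi\big(c(1+q\cdot y)\big).\tag{4}$$

Increasing $x_0$ with $y$ fixed decreases each of these at a strictly positive rate, because $\varphi'<0$. This is (C3).

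*3) Condition (C1).* Let $Z$ be the sum of $v_n$ over the core. Then $Z=g_0(T)+O(\mu)$ and $Z\ge z_*:=\inf_{j\ge1}g_0(j)>0$. Let $\Theta$ consist of the profiles with $|\theta_n-\mu|\le2\vartheta\mu$ for all sensors and $\theta_k\le\xi_k\|g_k\|_\infty/z_*$ for all light topics.

Every value of $w$ satisfies the bounds on the light topics. For $\theta\in\Theta$, $x\in\mathcal D^\circ$ and a sensor $n$,

$$(\theta Q(x))_n=\xi_nm_n(y)+O(\mu^2)+O(1/\bar r).$$

Hence $\Theta Q(x)\subset\Theta$. Every row of $Q(x)$ is within $\ell^1$ distance $\frac12$ of the unit mass at the anchor. So $Q(x)$ contracts $\Delta$ by a factor $\frac12$, and (C1) follows by convexity.

*4) Condition (C2).* The anchor contributes nothing to $\nabla_EF$, and the sensors contribute $O(\mu)$. Let $q_k$ be the second entry in the shape of light topic $k$. By (4), for $\theta\in\Theta$,

$$\nabla_EF(x',\theta Q(x))=\sum_{k\text{ light}}\frac{\iota_kU_k\,q_k}{(1+q_k\cdot y')^2}+O(\mu)+O(1/\bar r),\tag{5}$$

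where $U_k=\sum_{n\text{ core}}\theta_n\,\mathbb E[g_k(\chi_k)/Z\mid n]$. The expectation is over a session for topic $n$ under $x$.

Consider first the actuators. For shape $(c_k,0)$, the law of $\chi_k$ given $T$ and $Z$ is $\mathrm{Bin}(T,c_k)$. As $\sigma\to0$, their part of (5) therefore tends uniformly to

$$\sum_{n\text{ core}}\frac{\theta_n}\mu\,\mathbb E[A(T)/Z\mid n].$$

The anchor term vanishes, because $A(1)=0$. For sensor $n$, the expectation is within $\omega/J+O(\mu)$ of $h_n(\ell_n\cdot y)$, and $|\theta_n/\mu-1|\le2\vartheta$. The sum is thus within $4\omega+O(\mu)$ of $H(h(y)-\gamma_0y)$.

Now consider a damper of shape $(\frac12,q)$. Given the websites of a session, the mean of $g_0(\chi)$ is Lipschitz in $q$ with constant $O(T)$. Anchor sessions have probability $1-O(\mu)$, and in them $Z=1+O(\mu)$. Hence

$$U(q)=\bar g\,(1+2\gamma_0\,q\cdot y)+U_1(q),$$

where $U_1$ and its Lipschitz constant are $O(\mu)$. The pair $q=\pm\sigma d_i$ therefore contributes

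$$H_i\,d_i\,\big(d_i\cdot(\gamma_0y-y')\big)+O(\mu+\sigma)$$

to (5). Summing over $i$ and adding the actuators gives $H(h(y)-y')$. The error is less than $5\omega$ when the parameters are chosen in the stated order. □

### C. Proof of Lemma 1 for Family II

Here a long search bores the user with nearly every topic. We arrange that the topics that survive record the current strategy and exert the required pull.

*1) An ideal response.* We have $\varphi(\rho)=\sum_{l\ge1}(l^\kappa-(l-1)^\kappa)(1-\rho)^{l-1}$. By the Abelian theorem for power series, as $\rho\to0$,

$$-\varphi'(\rho)\sim\kappa\,\Gamma(\kappa+1)\rho^{-\kappa-1},\qquad\varphi''(\rho)\sim\kappa\,\Gamma(\kappa+2)\rho^{-\kappa-2},$$

where $\Gamma$ is now the gamma function. So $D(c)=c|\varphi'(c)|$ is strictly decreasing near $0$ and tends to infinity there. Moreover,

$$\varphi'(c(1+t))/\varphi'(c)=1-(\kappa+1)t+o(t)\quad\text{as }(c,t)\to0.\tag{6}$$

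A topic of shape $(c,q)$ has

$$\nabla_Ef_{(c,q)}(x')=r_E+O(|q|)+c\,|\varphi'(c(1+q\cdot y'))|\,q.$$

List the $J=2(M-1)$ vectors $\pm\sigma d_i$ as $q_1,\dots,q_J$, and write $H_{(j)}$ for the eigenvalue of $q_j$. Consider the lines

$$S_j(t,y)=j+t(1+q_j\cdot y)/j.$$

For $\sigma=0$, line $j$ is the lowest when $j(j-1)<t<j(j+1)$. Let $W_j(y)$ be the probability that it is the lowest when $t$ is exponential with mean one. For small $\sigma$, $W_j$ is positive and continuous on $Y$.

With $\tilde h=h-H^{-1}r_E$, define $\lambda_j(y)$ near $0$ by

$$\tfrac12W_j(y)\,D(\lambda_j(y))=\frac{H_{(j)}}{2(\kappa+1)\sigma^2}\big(1+(\kappa+1)\,q_j\cdot\tilde h(y)\big).$$

The functions $\lambda_j$ are positive and continuous, and they tend uniformly to zero with $\sigma$. Use (6) and add the terms for opposite signs. Uniformly in $x,x'$, as $\sigma\to0$,

$$\tfrac12r_E+\tfrac12\sum_jW_j(y)\nabla_Ef_{(\lambda_j(y),q_j)}(x')\ \longrightarrow\ r_E+H(\tilde h(y)-y')=H(h(y)-y').\tag{7}$$

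Fix $\sigma$ so that the error in (7) is below $\eta/2$ and all $\lambda_j<\frac14$.

*2) The topics.* Let $\omega>0$ be small, and take a finite $\omega$-net of $Y$. For each $j$ and each $z$ in the net, create a topic $(j,z)$ with

$$p_m=\lambda_j(z)\big(1+q_{j,m}+\vartheta(|z|^2-2z_m)\big),\qquad\xi=\nu e^{-\Lambda j},\qquad\beta=\exp\frac{\Lambda\nu}{j\lambda_j(z)}.$$

Add a *timer* topic $*$ with shape $(\nu,0)$, $\xi=1$ and $\beta=\nu^{-2}$. We choose $\omega,\vartheta,\Lambda,\nu$ in this order.

In a session for a topic $k\ne*$, the timer appears with probability at most $\nu/\rho_k$. If it does not appear, then $v_*=1$ and all other levels are at most $\nu$. Hence $Q_{k*}\to1$ as $\nu\to0$.

In a timer session, $v_*=\nu^2$. The length $T$ is independent of the websites and of the other topics, and $\nu T$ converges in law to an exponential variable $t$. Also, $\mathbb E|\nu\chi_k-\nu T\rho_k|^2\le\nu$. So, jointly in law and uniformly in $y$,

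$$\frac{v_{(j,z)}}\nu\ \longrightarrow\ \exp\Big(-\Lambda\Big[S_j(t,y)+\frac{t\vartheta}j\big(|y-z|^2-|y|^2\big)\Big]\Big).\tag{8}$$

The slopes of the lines are separated uniformly in $y$. We can thus choose $t_0>0$ so that, for every $y$, the following event has probability at least $1-\omega$: $t\in[t_0,1/t_0]$, and the lowest line is at least $t_0$ below the others. Put $\vartheta=\min(\omega,t_0^2/16)$. On this event the second term in the bracket of (8) has absolute value at most $t_0/4$.

Compare every topic with the one whose line is lowest and whose net point is nearest to $y$. A topic on another line has a bracket larger by at least $t_0/2$. A topic on the same line with $|z-y|>2\omega$ has a bracket larger by at least $3t_0\vartheta\omega^2/J$. Hence, for $\Lambda$ large and then $\nu$ small, the following hold for all $x$.

- $Q_{**}\le\omega$, and $Q_{k*}\ge1-\omega$ for $k\ne*$.
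- For each $j$, row $*$ gives mass $W_j(y)+O(\omega)$ to $\{(j,z):|z-y|\le2\omega\}$.

*3) The conditions.* Let $\Theta=\{\theta:|\theta_*-\frac12|\le\omega\}$. The first property gives $\frac12(\theta+\theta Q(x))\in\Theta$ for every $\theta$, which implies (C1).

For $\theta\in\Theta$, up to an $\ell^1$ error $O(\omega)$, the profile $\theta Q(x)$ has mass $\frac12$ on the timer and mass $\frac12W_j(y)$ on the topics $(j,z)$ with $|z-y|\le2\omega$. The timer has $\nabla_Ef_*=r_E$. The other coverage vectors lie in a compact set of positive vectors that does not depend on $\omega,\Lambda,\nu$. On this set $\nabla_Ef$ is bounded and uniformly continuous. So $\nabla_EF(x',\theta Q(x))$ tends uniformly to the left side of (7) as $\omega\to0$. This gives (C2).

The same description of $\theta Q(x)$ gives (C3), with $L\theta=2\sum_{j,z}\theta_{(j,z)}h(z)$. □

### D. Proof of Lemma 2

Let $N(s)=G(s)-\nabla F(x(s),\theta(s))$ and $N'(s)=w(s)-\theta(s)Q(x(s))$. Fix a small $\zeta>0$. Consider the event that, from session $s_0$ on, we have $a,b\le\zeta$ and all sums of $aN$ and of $bN'$ over intervals have $\ell^1$ norm at most $\zeta$.

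By martingale convergence, this event holds almost surely for some $s_0$. By the inequalities of Doob and Markov, it holds for $s_0=1$ with probability at least $1-C\Sigma_{a,b}$. We argue deterministically on this event.

We write $o(1)$ for bounds that tend to zero with $\zeta$, for the fixed instance. "Eventually" means for all large $s$. For a settled start in $K$ with $s_0=1$, each estimate holds initially and is preserved, so it then means for all $s$.

*1) The unpaid website.* This step is needed only in Family I. The projection has the form $x_m(s+1)=\max\{\epsilon,x_m+aG_m-t\}$. Summing over $m$ shows that $t\ge a\bar G$, where $\bar G$ is the average of the coordinates of $G$. Thus

$$x_0(s+1)\le\max\{\epsilon,\ x_0(s)+a(G_0-\bar G)\}.$$

By (C3) and compactness, the conditional mean of $G_0-\bar G$ is at most a negative constant. Since $\sum a=\infty$, eventually $x_0(s)\le\epsilon+2\zeta$. So $x(s)$ is within $o(1)$ of the point of $\mathcal D^\circ$ with the same $y$.

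*2) The profile.* Put $\tilde\theta(s)=\theta(s)-\sum_{j=s_0}^{s-1}b(j)N'(j)$. Then

$$\tilde\theta(s+1)=(1-2b)\tilde\theta+2b\big[\tilde\theta-\theta+\tfrac12(\theta+\theta Q(x))\big].$$

By convexity, (C1) and Step 1,

$$\operatorname{dist}_1(\tilde\theta(s+1),\Theta)\le(1-b/2)\operatorname{dist}_1(\tilde\theta(s),\Theta)+b\,o(1).$$

Hence eventually $\operatorname{dist}_1(\theta(s),\Theta)=o(1)$. A settled profile lies in $\Theta$, by (C1).

*3) The gradient.* From a session after which Steps 1 and 2 apply, define $u$ by the second line of (3), starting at $h(y)$. Then $u(s)\in K$. For $x'\in\mathcal D^\circ$ let

$$R_s(x')=\nabla_EF(x',\theta(s))-H(u(s)-y').$$

Since $F$ is linear in $\theta$,

$$R_{s+1}=(1-b)R_s+b\big[\nabla_EF(x',\theta Q(x))-H(h(y)-y')\big]+b\,\nabla_EF(x',N').$$

The bracket has norm at most $\eta+o(1)$, by (C2). By summation by parts, the accumulated contribution of the last term is a convex combination of its sums over intervals. It is therefore $o(1)$, uniformly in $x'$. For a settled start, $|R_1|<\eta$. Thus, for small $\zeta$, eventually

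$$|\nabla_EF(x(s),\theta(s))-H(u(s)-y(s))|\le2\eta.$$

In Family II, the same argument applied to $L\theta(s)-u(s)$ gives $|L\theta(s)-u(s)|\le2\eta$.

*4) The projection.* Let $Y_s=Y$ in Family II. In Family I, let $Y_s$ be the image in $E$ of the slice of $\mathcal D$ on which $x_0=x_0(s+1)$. In both cases $y(s+1)=\Pi_{Y_s}[y+aG_E]$. Put $\tilde y(s)=y(s)-\sum_{j=s_0}^{s-1}a(j)N(j)_E$. By Steps 1 and 3, eventually $\tilde y(s+1)$ is the projection of

$$\tilde y+a\,[H(u-\tilde y)+e],\qquad|e|\le3\eta,\tag{9}$$

on a translate of $Y_s$ that contains the closed $4\eta$-neighborhood of $K$.

Because $K$ is a product, $\Pi_K\tilde y+aH(u-\Pi_K\tilde y)\in K$. So the point (9) is within $(1-a)\operatorname{dist}(\tilde y,K)+3a\eta$ of $K$, and the projection does not increase this distance. Eventually, therefore, $\operatorname{dist}(\tilde y,K)\le4\eta$. From then on (9) is also within $4\eta$ of $K$, and the projection leaves it unchanged. This proves (3) and the remaining bounds. □

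### E. Proof of Lemma 3

The gap $D=u-\tilde y$ satisfies

$$D(s+1)=(1-a-b)D(s)+b(\alpha V+e')-ae.$$

Hence $|D(s+1)|\le(1-a-b)|D(s)|+3\alpha(a+b)$, which proves the first claim.

Next we choose $\psi(s)\in[0,1]$ that solve the backward recursion

$$\psi(s)=(1-a(s))\,\psi(s+1)+b(s)\,(1-\psi(s+1)).\tag{10}$$

The right side maps $[0,1]$ to itself. So solutions exist on every finite range, and a diagonal argument gives one for all $s$. Let $\tau_0(1)=0$, and let $\tau_0$ have increments $(1-\psi(s+1))b(s)$. Summing (10) gives

$$\sum_{j=s}^{t-1}\psi(j+1)a(j)=\tau_0(t)-\tau_0(s)+\psi(t)-\psi(s).\tag{11}$$

Suppose that $\tau_0$ were bounded. Then $\sum(1-\psi(j+1))b(j)$ and $\sum\psi(j+1)a(j)$ would both be finite, and $\psi$ would converge by (11). Its limit would be $1$ because $\sum b=\infty$, and $0$ because $\sum a=\infty$. Hence $\tau_0\to\infty$.

Now put $m(s)=\psi(s)\tilde y(s)+(1-\psi(s))u(s)$. By (10), the terms that contain the gap cancel exactly:

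$$m(s+1)-m(s)=\big(\tau_0(s+1)-\tau_0(s)\big)\big(\alpha V(\tilde y(s))+e'(s)\big)+\psi(s+1)a(s)e(s).$$

Sum this over a window with $\tau(t)-\tau(s)\le S$. By (11), the error terms add up to at most $C_0\alpha(2S+\alpha)$. Since $|m-\tilde y|\le4\alpha$,

$$\tilde y(t)=\tilde y(s)+\sum_{j=s}^{t-1}\big(\tau(j+1)-\tau(j)\big)V(\tilde y(j))+O(\alpha).$$

The increments of $\tau$ are at most $\alpha$, so the points $\Phi_{\tau(t)-\tau(s)}(\tilde y(s))$ satisfy the same relation. The discrete Gronwall inequality bounds the difference between the two sequences by $C_1\alpha$. □
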